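# Dictionary Traversals in Orthogonal Greedy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expensive step of greedy learning is the traversal, in which a vector is correlated with every atom of the dictionary. Xu, Lin, Zeng, Liu and Xu introduced a threshold criterion to save this cost, but their worst-case count is still about $m^{1/2}$ traversals for $m$ samples. We determine how far the count can be reduced. Every randomized scheme that makes $P$ traversals in $R$ rounds has worst-case excess error $\tilde\Omega(1/(R^3P))$ on the convex hull of a large dictionary, even if it may read polynomially many atoms individually. A thresholding orthogonal greedy scheme attains this bound up to logarithms. Consequently, $\tilde\Theta(m^{1/8})$ traversals are necessary and sufficient for the learning rate $m^{-1/2}$. The optimal error after $P$ traversals is $\tilde\Theta(P^{-4})$, compared with the order $P^{-3}$ known for the related matrix games.

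**Index Terms.** Supervised learning, orthogonal greedy learning, greedy criterion, query complexity, lower bounds.

## I. Introduction

A dictionary-based learning system estimates a regression function by a combination of atoms. When the dictionary is large, the system should compute with only a few of them. Orthogonal greedy learning (OGL) does so by alternating two operations. It traverses the dictionary to find the atom most correlated with the residual, and it projects the data onto the selected atoms. For regression functions in the convex hull of the dictionary, about $m^{1/2}$ iterations give the learning rate $m^{-1/2}$, up to logarithms [2].

### A. Motivations

Xu et al. [1] identified the traversal as the bottleneck of OGL. Adapting a criterion of Temlyakov [3], they proposed to accept any atom whose normalized correlation with the residual exceeds a threshold $\delta$. Their scheme, $\delta$-TOGL, makes $O(\delta^{-2}\log(1/\delta))$ iterations, each of which may need a full traversal. At their choice $\delta\asymp m^{-1/4}$, this bound is no better than that of OGL.

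We ask how much *any* greedy criterion can save. A criterion might select many atoms after each traversal, inspect and discard others, or traverse with vectors other than the residual. A convincing lower bound must allow all of these.

### B. Our contributions

- We prove that $P$ traversals in $R$ rounds leave an excess error of order at least $1/(R^3P\log(mn))$, where $n$ is the dictionary size. The bound holds for every sample size, for randomized schemes and for arbitrary test vectors.

- We construct a thresholding orthogonal greedy scheme that attains this trade-off up to logarithms. In particular, it reaches empirical excess error $\varepsilon$ with $\tilde O(\varepsilon^{-1/4})$ traversals, reads $\tilde O(1/\varepsilon)$ atoms and keeps $O(1/\varepsilon)$ of them. The best earlier counts known to us correspond to $\tilde O(\varepsilon^{-1/3})$ [4], [5].

- We conclude that the count $m^{1/2}$ in [1], [2] can be lowered to $m^{1/8}$, and to no smaller power of $m$.

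### C. Organization

Section II fixes the learning problem and the cost model. Section III states the lower bound, and Section IV gives the matching scheme. Section V compares the results with earlier work, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Statistical learning theory

Let $\mathbf z=(x_j,y_j)_{j=1}^m$ be independent samples from a distribution $\rho$ on $\mathcal X\times[-1,1]$, with regression function $f_\rho$. Write
$$\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2 .$$
The excess error $\mathcal E(f)-\mathcal E(f_\rho)$ equals $\|f-f_\rho\|_\rho^2$. We denote truncation to $[-1,1]$ by $\pi_1$.

The dictionary $\mathcal D_n=\{g_1,\dots,g_n\}$ satisfies $|g_i(x)|\le1$. Let $\mathcal D_n^\pm$ be the list of the $2n$ signed atoms and $A_1$ its convex hull. Other bounds on the outputs and on the $\ell_1$ norm reduce to this case by scaling. The letters $c,C,C_0,C_1$ denote positive absolute constants. Tildes hide powers of logarithms of the parameters.

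### B. Greedy learning and its cost

We identify a function with its vector of sample values and put $\langle u,v\rangle_m=m^{-1}\sum_ju_jv_j$. A scheme receives the label vector $y$ and accesses the inputs through two operations.

- *Traversal:* submit any test vector $v\in\mathbb R^m$ and receive $(\langle v,g_i\rangle_m)_{i=1}^n$.
- *Read:* submit an index $i$ and receive $(g_i(x_j))_{j=1}^m$.

A *round* is a batch of traversals submitted together. For integers $1\le R\le P$ and $K\ge1$, an **$(R,P,K)$-scheme** uses at most $R$ rounds, $P$ traversals in total, and $K$ reads. The reads may be made adaptively before, between and after the rounds. Randomization and all other computation are free. The output $f_{\mathbf z}$ may be any measurable function of the atoms that were read.

Thus $k$ iterations of OGL form a $(k,k,k)$-scheme. The model also contains pure, relaxed, weak and super greedy learning, and working-set methods. A scan that stops early is charged either as one traversal or as a sequence of reads.

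## III. A lower bound for all greedy criteria

The lower bound already holds for linear regression with bounded features.

**Theorem III.1.** *Let $m\ge1$ and $n\ge10^6KP^2R^5$. Let $\mathcal D_n$ consist of the coordinate functions on $\mathcal X=[-1,1]^n$. For every $(R,P,K)$-scheme there is a distribution $\rho$ with $f_\rho\in A_1$ such that*
$$\mathcal E(\pi_1f_{\mathbf z})-\mathcal E(f_\rho)\ \ge\ \frac{c}{R^3P\log(mn)}$$
*with probability at least $3/4$.*

The read budget does not appear in the error bound. For sufficiently large polynomial $n$, a scheme may read far more atoms than $f_\rho$ uses and still obey it. Since $R\le P$, the error after $P$ traversals is always $\tilde\Omega(P^{-4})$.

The construction starts from the classical chain $e_0-e_1,\ e_1-e_2,\dots$ of first-order complexity [10]. Each round uncovers one link, which accounts for the factor $R^{-3}$. The plain chain is not hard in our model, because a few random traversals reveal its strongly correlated pairs, and these can then be read.

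We therefore spread each link over a block of $3P$ atoms. Before truncation, the atoms of any one block are independent standard Gaussians, exactly like the irrelevant atoms. Only their sum is correlated with the neighboring blocks. This costs a factor of order $P$ in the error, and we show that it prevents the scheme from locating even one atom of a block that it has not yet reached. The analysis uses a second-moment calculation familiar from sparse covariance detection [11], and Gaussian rotation invariance as in lower bounds for matrix-vector queries [12].

## IV. Sketched thresholding orthogonal greedy learning

The matching scheme keeps the threshold test and the orthogonal projection of [1]. It changes how candidate atoms are found. For $z\in\mathbb R^m$ and $\tau>0$, define
$$\Phi(z)=\sum_{g\in\mathcal D_n^\pm}e^{\langle z,g\rangle_m/\tau},\qquad \mu_z(g)=\frac{e^{\langle z,g\rangle_m/\tau}}{\Phi(z)} .$$

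**Algorithm 1.**

**Step 1 (Initialization).** Given $0<\varepsilon\le1/2$, $0<t<1$ and $1\le d\le1/\varepsilon$, put $L=\lceil C_0\log(2n/(\varepsilon t))\rceil$, $f_{\mathbf z}=0$ and $r=y$. Run one stage, consisting of Steps 2–5, for each $\eta=2^{-j}$, $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$.

**Step 2 (Stage parameters).** Put $U=0$ and
$$\delta=\eta/32,\qquad \kappa=\lceil(\eta d)^{-1/3}\rceil,\qquad \tau=\kappa\eta,\qquad T=\lceil4\kappa\log(2n)\rceil .$$

**Step 3 (Threshold search).** Draw up to $32\kappa L$ atoms independently from $\mu_{U+r}$. The search succeeds at the first $l$ for which the $l$-th atom $g$ satisfies
$$\langle r,g\rangle_m>\delta\sqrt{\lceil l/L\rceil}.\tag{IV.1}$$
If there is no such $l$, it fails.

**Step 4 (Orthogonal projection).** After a success, select $g$, let $f_{\mathbf z}$ be the empirical projection of $y$ onto all selected atoms, and put $r=y-f_{\mathbf z}$. After a failure, replace $U$ by $U+r$.

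**Step 5 (Termination rule).** End the stage if $\|r\|_m^2$ has dropped by at least $\eta$ during it, or if $T$ of its searches have failed. Otherwise return to Step 3.

Since $\|r\|_m\le1$, every selected atom satisfies the $\delta$-greedy criterion of [1] for the current $\delta$. Decreasing thresholds are a standard device; see, e.g., [15]. The update of $U$ is in the spirit of Clarkson's reweighting [13] and the exponential multiplier method [14].

Computing $\mu_{U+r}$ exactly would cost one traversal per search. We avoid this with a sketch and rejection sampling, a combination due to Carmon et al. [8].

- *Sketch.* In the first round, submit $p=\lceil C_1dL\rceil$ independent standard Gaussian vectors $\zeta_1,\dots,\zeta_p$ of the Euclidean space $(\mathbb R^m,\langle\cdot,\cdot\rangle_m)$. From then on,
$$[v,g]=\frac1p\sum_{l=1}^p\langle\zeta_l,v\rangle_m\langle\zeta_l,g\rangle_m$$
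is available for every $v$ and every atom.

- *Anchor.* Before a search, let $z=U+r$. Set $\bar z=z$ and traverse with $\bar z$ if this is the first search of the stage, if the previous search failed, or if $\|z-\bar z\|_m>\tau\sqrt d$.

- *Draw.* Put $\hat s(g)=\langle\bar z,g\rangle_m+[z-\bar z,g]$. Propose $g$ with probability proportional to $e^{\hat s(g)/\tau}$ and read it. Accept it with probability
$$\min\{1,\exp((\langle z,g\rangle_m-\hat s(g))/\tau-1)\},$$
and otherwise propose again. The scheme halts if it exhausts the read budget stated below.

**Theorem IV.1.** *For every dictionary and every sample, this implementation of Algorithm 1 selects $O(1/\varepsilon)$ atoms and is an $(R,P,K)$-scheme with*
$$R=O\Big(\log(2n)\big[(\varepsilon d)^{-1/3}+\log(1/\varepsilon)\big]\Big),\qquad P=R+O(dL),\qquad K=O(L^2/\varepsilon).$$
*With probability at least $1-t$,*
$$\mathcal E_{\mathbf z}(f_{\mathbf z})\le\min_{h\in A_1}\mathcal E_{\mathbf z}(h)+\varepsilon.\tag{IV.2}$$

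For every $d\in[\varepsilon^{-1/4},\varepsilon^{-1}]$ we get $R^3P=\tilde O(1/\varepsilon)$. The choice $d=\varepsilon^{-1/4}$ gives $P=O(L\varepsilon^{-1/4})$.

The number of reads is also optimal up to logarithms, because $k$ atoms cannot approximate the average of $2k$ orthonormal atoms with squared error below $1/(4k)$. Maintaining $\hat s$ costs $\tilde O((m+n)p/\varepsilon)$ operations in all. For $1/\varepsilon\le\min(m,n)$, this is at most the cost $mnp$ of the first round, up to logarithms.

**Theorem IV.2.** *Suppose that $\sup_x|f_\rho(x)-h_\rho(x)|\le\alpha$ for some $h_\rho\in A_1$. With probability at least $1-3t$,*
$$\mathcal E(\pi_1f_{\mathbf z})-\mathcal E(f_\rho)\le C\Big(\varepsilon+\frac{\log(2mn)}{\varepsilon m}+\frac{\log(1/t)}m+\alpha^2\Big).$$

The regularity assumption of [1] corresponds to taking $\alpha$ to be a negative power of $n$. We do not use the risk bound of [1]. Its Lemma A.2 has a factor two in front of the comparator's empirical error, whereas noisy labels require the factor one in (IV.2). The statistical rate itself is that of [2].

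**Corollary IV.3.** *Let $m^2\le n\le m^{O(1)}$ and $m\to\infty$. Consider schemes with at most $m$ reads, and distributions with $f_\rho\in A_1$.*

1. *For every dictionary, $O(m^{1/8}\log m)$ traversals give excess error $O(\sqrt{\log m/m})$ with probability at least $0.9$.*
2. *For the coordinate dictionary, a scheme that guarantees excess error $O(m^{-1/2}\log^2m)$ with probability at least $1/2$ has $R^3P=\Omega(m^{1/2}/\log^3m)$. In particular, $P=\Omega(m^{1/8}/\log^{3/4}m)$.*

## V. Comparisons

The closest results concern ball-simplex matrix games, which are dual to finding the distance to a convex hull. They measure an accuracy $\gamma$ in the norm. For targets in the hull this corresponds to $\varepsilon=\gamma^2$, the scale used in the table. Logarithms are omitted.

| Work | Access to the dictionary | Full products |
|---|---|---|
| OGL [2] | traversals and reads | $O(\varepsilon^{-1})$ |
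| Carmon et al. [4], dual problem | traversals and reads | $O(\varepsilon^{-1/3})$ |
| Karmarkar et al. [5] | two-sided matrix-vector products | $O(\varepsilon^{-1/3})$ |
| Kornowski and Shamir [6] | the same, deterministic | $\Omega(\varepsilon^{-1/3})$ |
| Wu and Fang [7] | the same, randomized | $\Omega(\varepsilon^{-1/3})$ |
| This paper | traversals and reads | $\Theta(\varepsilon^{-1/4})$ |

Carmon et al. [4] also prove that their number of passes is optimal for maxima of general convex functions. That bound does not apply here, since our sketch uses linearity. The bounds of [6], [7] do not apply either, because they charge as much for one atom as for a product with the entire dictionary. Separating these two costs, as the motivation of [1] suggests, changes the optimal exponent.

Methods with access to individual matrix entries [8], [9] belong to a different model and can have smaller arithmetic cost.

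## VI. Conclusion and further discussions

Up to logarithms, the error forced by limited access to a large dictionary is $1/(R^3P)$. Thresholding with orthogonal projection attains it down to the statistical level $m^{-1/2}$, at which point $m^{1/8}$ traversals are needed.

We have not determined the logarithmic factors. The lower bound also does not cover schemes that form dense combinations of unread atoms, or that pay proportionally for partial scans longer than the read budget. The upper bound remains valid in both of these models, but it may not be optimal there.

## Appendix: Proofs

### A. Proof of Theorem III.1

We first work with a Gaussian model and truncate it at the end. Put
$$N=2R+1,\qquad s=3P,\qquad a=\frac1{N\sqrt s}.$$
Let $S=(S_1,\dots,S_N)$ be a uniformly random sequence of disjoint $s$-subsets of $\{1,\dots,n\}$. Write $S^{\le k}$ and $S^{>k}$ for the unions of the blocks with indices at most $k$ and greater than $k$.

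Take independent standard Gaussian *latent variables* $e_0,\dots,e_N,\xi_1,\dots,\xi_n$, independent of $S$. With $u_k=(e_{k-1}-e_k)/\sqrt2$, define
$$Y=ae_0,\qquad X_i=\begin{cases}\xi_i-\dfrac1s\displaystyle\sum_{j\in S_k}\xi_j+\dfrac{u_k}{\sqrt s},&i\in S_k,\\[2mm] \xi_i,&i\notin S^{\le N}.\end{cases}\tag{A.1}$$
Each $X_i$ is standard Gaussian, and $\sum_{i\in S_k}X_i=\sqrt s\,u_k$.

**Lemma A.1.** *Fix $S$. The function $h(X)=\mathbb E[Y\mid X]$ is linear, and its coefficients have $\ell_1$ norm $1/\sqrt2$. Every measurable function $\varphi$ of $(X_i)_{i\notin S^{>R}}$ satisfies*
$$\mathbb E(\varphi-h(X))^2\ge\frac1{108R^3P}.$$

*Proof.* Knowing $(X_i)_{i\notin S^{>k}}$ is equivalent to knowing $u_1,\dots,u_k$ together with certain variables independent of all the $e_l$. By Gaussian projection, the conditional mean of $Y$ is
$$a\Big(e_0-\frac{e_0+\dots+e_k}{k+1}\Big)=a\sqrt2\sum_{l=1}^k\Big(1-\frac l{k+1}\Big)u_l,$$
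and the conditional variance is $a^2/(k+1)$.

For $k=N$, the coefficients of the $X_i$ are nonnegative and sum to $a\sqrt{2s}\,N/2=1/\sqrt2$. Moreover,
$$\mathbb E(\varphi-h(X))^2=\mathbb E(\varphi-Y)^2-\frac{a^2}{N+1}\ge\frac{a^2}{R+1}-\frac{a^2}{2R+2}.$$
The claim follows from $N\le3R$ and $2R+2\le4R$. ∎

The next lemma shows that $P$ independent observations do not locate any atom of the later blocks.

**Lemma A.2.** *Fix $0\le k\le R$ and $S_1,\dots,S_k$. A randomized rule observes $P$ copies of $(e_k,(X_i)_{i\notin S^{\le k}})$, independent given $S$, and chooses a set $Q$ of at most $K$ indices. Then*
$$\Pr(Q\cap S^{>k}\ne\emptyset)\le\sqrt{12Ks^2N^3/n}.$$

*Proof.* Let $I+B$ be the covariance matrix of $(e_k,u_{k+1},\dots,u_N)$. The matrix $B$ is tridiagonal with zero diagonal. Conjugation by alternating signs sends $B$ to $-B$, so $\|B\|=1-\lambda_{\min}(I+B)$. The inversion formula $e_l=e_k-\sqrt2\sum_{k<j\le l}u_j$ gives
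$$\operatorname{tr}\big((I+B)^{-1}\big)=\sum_{j=0}^{N-k}(1+2j)\le(N+1)^2 .$$
Hence $\|B\|\le\beta:=1-(N+1)^{-2}$. Note that $\beta\ge15/16$.

Given $S$, one observation has covariance $I+\Delta_S$, where $\Delta_S=F_SBF_S^\top$. Here $F_S$ has orthonormal columns: the coordinate vector of $e_k$, followed by the vectors $s^{-1/2}\mathbf 1_{S_l}$ for $l>k$.

Let $\ell_S$ be the likelihood ratio of the $P$ observations with respect to the standard Gaussian law, and let $\mathbb E_*$ denote expectation under that law. Let $S'$ be an independent copy of $S$ given the first $k$ blocks. Since $\|\Delta_S\|,\|\Delta_{S'}\|<1$, the following Gaussian integral converges, and
$$\mathbb E_*[\ell_S\ell_{S'}]=\det(I-\Delta_S\Delta_{S'})^{-P/2}=\det(I-H)^{-P/2},$$
where $H=BMBM^\top$ and $M=F_S^\top F_{S'}$.

Put $J=|S^{>k}\cap S'^{>k}|$. We have $\|M\|\le1$ and $M=E+M_1$, where $E=\operatorname{diag}(1,0,\dots,0)$ and the nonzero entries of $M_1$ are of the form $|S_l\cap S'_{l'}|/s$. These entries sum to $J/s$, so the nuclear norm satisfies $\|M_1\|_{\rm nuc}\le J/s$. Because $EBE=0$,
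$$MBM^\top=M_1BM^\top+EBM_1^\top .$$
Thus $\|H\|_{\rm nuc}\le2J/s$ and $\|H\|\le\beta$. It follows that
$$-\log\det(I-H)=\sum_{j\ge1}\frac{\operatorname{tr}H^j}j\le\frac{2J}s\sum_{j\ge1}\frac{\beta^{j-1}}j=\frac{4J\log(N+1)}{s\beta}.$$
As $s=3P$ and $2/(3\beta)<1$, we obtain
$$\mathbb E_*[\ell_S\ell_{S'}]\le(N+1)^J.\tag{A.2}$$

Define $w_i=\mathbb E_S[\ell_S\mathbf 1\{i\in S^{>k}\}]$. By a change of measure, Cauchy–Schwarz and (A.2),
$$\Pr(Q\cap S^{>k}\neq\emptyset)\le\mathbb E_*\sum_{i\in Q}w_i\le\Big(K\sum_i\mathbb E_*w_i^2\Big)^{1/2}\le\big(K\,\mathbb E[J(N+1)^J]\big)^{1/2}.$$

The variable $J$ is the overlap of two independent uniform $b$-subsets of an $n'$-set, with $b\le sN$ and $n'\ge n/2$. For $x\ge0$,
$$\mathbb E(1+x)^J\le\sum_{j=0}^b\binom bj\Big(\frac{xb}{n'}\Big)^j\le e^{xb^2/n'}.$$
Use $J(N+1)^J\le(2N+2)^J-1$ and take $x=2N+1\le3N$. Since $6s^2N^3/n\le1$,
$$\mathbb E[J(N+1)^J]\le e^{6s^2N^3/n}-1\le12s^2N^3/n. \qquad ∎$$

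We now pass from independent observations to adaptive traversals. *Phase $k$* of a scheme is the period after exactly $k$ rounds. A *hit* is a read of an index in $S^{>k}$ during phase $k$.

**Lemma A.3.** *Draw $S$, and run an $(R,P,K)$-scheme on $m$ independent samples of (A.1). The probability of a hit is at most $1/8$.*

*Proof.* By Gram–Schmidt and rescaling, we may assume that the test vectors $v_1,v_2,\dots$ are orthonormal for the ordinary dot product and that the answers are dot products. Dependent tests are dropped. The original answers can be recovered from these.

The latent variables of the sample form a standard Gaussian matrix $\Gamma$ with $m$ rows and one column $\Gamma_\omega$ for each latent variable $\omega$. We stop at the first hit. Until then, we expose columns as follows.

- The column of $e_0$ is exposed at the start.
- Just after round $k$, the columns of $e_k$ and of $\xi_i$, $i\in S_k$, are exposed.
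- When an index $i$ outside all blocks is read, the column of $\xi_i$ is exposed.

Condition on $S$, the scheme's coins, the exposed columns and the rows $v_j^\top\Gamma$ of all past tests. The components of the unexposed columns orthogonal to the past tests are then independent standard Gaussians. This follows by induction: each observation is a projection of $\Gamma$ onto a subspace determined by the past, and orthogonal components of a standard Gaussian are independent.

We may therefore generate the run from two independent standard Gaussian matrices, $Z$ with $P$ rows and $W$ with $m$ rows, both independent of $S$. When $v_j$ is submitted, set $v_j^\top\Gamma_\omega=Z_{j\omega}$ for each unexposed $\omega$. When $\omega$ is exposed after $q$ tests, set
$$\Gamma_\omega=\sum_{j\le q}Z_{j\omega}v_j+\Big(I-\sum_{j\le q}v_jv_j^\top\Big)W_\omega.\tag{A.3}$$
Let $\tilde X_{ji}$ be the value of $X_i$ obtained by applying (A.1) to row $j$ of $Z$.

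Before the first hit, the scheme receives the label vector $aW_{e_0}$ and the following answers.

1. Consider a test $v_j$ in round $l$. At indices in $S^{\le l}$ and at previously read indices, the answer is determined by $S_1,\dots,S_l$ and the columns exposed by the end of that round.
2. At every other index $i$, the answer is $\tilde X_{ji}$. Indeed, all latent variables occurring in $X_i$ were unexposed when the round was submitted.
3. In phase $l$, a read in $S^{\le l}$ is answered from exposed columns. A new read $i\notin S^{\le l}$ that is not a hit is answered by (A.3) with $\omega=\xi_i$ and $Z_{j\omega}=\tilde X_{ji}$.

Fix $k$. Consider a simulator that follows these rules through phase $k$, treating every read as if it were not a hit. It halts if a newly exposed block contains an index read earlier, or if a budget would be exceeded. It agrees with the real run up to and including the request that makes the first hit. It needs only $S_1,\dots,S_k$ and the following data:

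(a) the column $Z_{e_k}$ and the values $\tilde X_{ji}$ for $i\notin S^{\le k}$;

(b) the coins, $W$, and the columns of $Z$ indexed by $e_0,\dots,e_{k-1}$ and by $\xi_i$, $i\in S^{\le k}$.

Given $S_1,\dots,S_k$, the data (b) are independent of the pair formed by (a) and $(S_{k+1},\dots,S_N)$. The data (a) are exactly the observations of Lemma A.2. That lemma, applied to the simulator's reads, therefore bounds the probability that the first hit occurs in phase $k$. Summing over $k=0,\dots,R$ gives
$$(R+1)\sqrt{12Ks^2N^3/n}\le108\sqrt{KP^2R^5/n}<1/8. \qquad ∎$$

It remains to make the distribution bounded. Put $\Lambda=4\sqrt{\log(mn)}$ and
$$\Omega=\{\max_i|X_i|\le\Lambda,\ \ |Y-h(X)|\le\Lambda/4\}.$$
For fixed $S$, the noise $Y-h(X)$ is a centered Gaussian, independent of $X$, with variance below $1/16$. Hence
$$\Pr(\Omega^c)\le2(n+1)e^{-\Lambda^2/2}\le4(mn)^{-7}.$$
Let $\rho_S$ be the law of $(X/\Lambda,Y/\Lambda)$ conditioned on $\Omega$. Its outputs are bounded by $1/\sqrt2+1/4<1$. The conditioned noise is still symmetric and independent of $X$, so $f_{\rho_S}=h\in A_1$.

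Extend the scheme to unbounded data in any way that respects its budgets. A sample from $\rho_S$ is within total variation distance $4m(mn)^{-7}\le1/8$ of the rescaled Gaussian sample. By Lemma A.3 and averaging over $S$, there is an $S$ for which the run on $\rho_S$ has no hit with probability at least $3/4$.

On that event, $\varphi=\pi_1f_{\mathbf z}$ depends only on coordinates outside $S^{>R}$. Extend it by zero where any of the coordinates it uses leaves $[-1,1]$. We have $\mathbb E(1+|h(X)|/\Lambda)^4\le32$, so Lemma A.1 and Cauchy–Schwarz give
$$\|\varphi-h\|_{\rho_S}^2\ge\mathbb E\big[(\varphi(X/\Lambda)-h(X)/\Lambda)^2\mathbf 1_\Omega\big]\ge\frac1{108R^3P\Lambda^2}-\frac{12}{(mn)^3}.$$
Since $n\ge10^6R^3P$, the last term is at most half of the preceding one. This proves Theorem III.1 with $c=1/3456$. ∎

### B. Proof of Theorem IV.1

We drop the subscript $m$. Let $h\in A_1$ minimize $\|y-h\|$, and put $\mathcal G(r)=\|r\|^2-\|y-h\|^2$. Every residual satisfies
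$$\|r\|^2=\langle r,y\rangle\le\tfrac12\|r\|^2+\tfrac12\|y-h\|^2+\langle r,h\rangle,$$
and therefore
$$\mathcal G(r)\le2\langle r,h\rangle.\tag{A.4}$$
Selecting $g$ reduces $\|r\|^2$ by at least $\langle r,g\rangle^2$. Since the selected spaces are nested, any later residual $r'$ satisfies
$$\|r-r'\|^2=\|r\|^2-\|r'\|^2.\tag{A.5}$$

**Lemma A.4.** *Every run selects $O(1/\varepsilon)$ atoms and makes $O(\varepsilon^{-1}\log(2n))$ searches and $O(L^2/\varepsilon)$ draws. It obeys the bounds on $R$ and $P$ in Theorem IV.1.*

*Proof.* Fix a stage. By (IV.1), a success at draw $l$ reduces $\|r\|^2$ by more than $\delta^2\max(1,l/L)$. The reductions before the last search sum to less than $\eta$. So the stage has at most $1+\eta/\delta^2=1+1024/\eta$ successes, at most $T$ failures, and at most
$$L\eta/\delta^2+32\kappa L(T+1)=O(L^2/\eta)$$
draws. Here we used $\kappa\le2\eta^{-1/3}$.

The start of the stage and its failures cause at most $T$ anchor traversals. At any other anchor traversal, $U$ has not changed since the previous one. By (A.5), $\|r\|^2$ has then dropped by more than $\tau^2d$ in between. This happens at most $\eta/(\tau^2d)=1/(\kappa^2\eta d)\le\kappa$ times.

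Finally, sum over the dyadic values $\eta>\varepsilon/2$ and add the first round of $p$ traversals. ∎

Call a run *ideal* if its draws are taken exactly from $\mu_{U+r}$, with no limit on reads.

**Lemma A.5.** *An ideal run satisfies (IV.2), except with probability $O(\varepsilon^{-1}\log(2n)e^{-L})$.*

*Proof.* Put $q=32\kappa=\tau/\delta$. Call a state $(U,r)$ *quiet* if
$$\mu_{U+r}\{g:\langle r,g\rangle>\delta\sqrt b\}\le1/b\qquad\text{for }b=1,\dots,q.$$
Suppose this is violated for some $b$. A failure requires the first $bL$ draws to miss the displayed set, which has probability at most $e^{-L}$. By Lemma A.4 and a union bound, we may assume that all failures occur in quiet states.

In a quiet state, integrating the tail gives
$$\mathbb E_{\mu_{U+r}}\min\{\langle r,g\rangle_+,\tau\}\le\delta+\delta\sum_{b=1}^{q-1}\frac{\sqrt{b+1}-\sqrt b}b+\frac\tau q\le4\delta .$$
Since $e^{-x}\ge1-\min(x_+,1)$ and $4\delta/\tau\le1/8$,
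$$\frac{\Phi(U)}{\Phi(U+r)}=\mathbb E_{\mu_{U+r}}e^{-\langle r,g\rangle/\tau}\ge1-\frac{4\delta}\tau\ge e^{-8\delta/\tau}.$$
Each failure thus increases $\tau\log\Phi(U)$ by at most $8\delta$.

We show by induction that each stage ends with $\mathcal G(r)\le\eta$. It starts with $\mathcal G(r)\le2\eta$, which for the first stage follows from $\|y\|\le1$. If it ends through a drop of $\eta$, the claim is immediate.

Otherwise, the final $U$ is the sum of the $T$ residuals at the failures. The quantity $\mathcal G$ is nonincreasing along the run. So (A.4) shows that the final residual satisfies
$$T\mathcal G(r)\le2\langle U,h\rangle\le2\tau\log\Phi(U)\le2\tau\log(2n)+16\delta T\le\eta T.$$
The last stage has $\eta\le\varepsilon$. ∎

We finally compare the implemented run with an ideal one. For fixed $v$ and $\|g\|\le1$, the summands of $[v,g]$ are independent, with mean $\langle v,g\rangle$ and subexponential norm $O(\|v\|)$. For $C_1$ large enough, Bernstein's inequality gives
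$$\Pr\big(|[v,g]-\langle v,g\rangle|>\|v\|/\sqrt d\big)\le2e^{-cp/d}\le e^{-L}.\tag{A.6}$$

Call a search *accurate* if $|\hat s(g)-\langle z,g\rangle|\le\tau$ for all $g$. In an accurate search, the acceptance probability is $\exp((\langle z,g\rangle-\hat s(g))/\tau-1)\in[e^{-2},1]$. The accepted proposals are therefore independent with law exactly $\mu_z$.

Ignore the read budget for the moment. For each fixed sketch, we can couple the implemented run with an ideal run so that they agree until the first inaccurate search. The law of the ideal run, including its anchors, does not depend on the sketch. Hence the ideal run is independent of the sketch, and (A.6) applies to each of its vectors $z-\bar z$. These vectors have norm at most $\tau\sqrt d$. By a union bound, an inaccurate search occurs with probability $O(n\varepsilon^{-1}\log(2n)e^{-L})$.

Let $D=O(L^2/\varepsilon)$ be a bound on the number of draws, with $D\ge4L$, and set the read budget to $K=15D$. While searches are accurate, each proposal is accepted with conditional probability at least $e^{-2}$. Since $15e^{-2}>2$, Chernoff's bound shows that the budget suffices, except with probability $e^{-D/4}\le e^{-L}$.

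For $C_0$ large enough, these two exceptional probabilities and that of Lemma A.5 sum to at most $t$. ∎

### C. Proofs of Theorem IV.2 and Corollary IV.3

We use the following standard estimate. It follows from [16, Theorem 11.4] with the covering bound for truncated linear spaces in [2, Section 3] and a union bound over supports. For fixed $k\ge1$, with probability at least $1-t$, every combination $f$ of at most $k$ atoms satisfies
$$\mathcal E(\pi_1f)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(\pi_1f)-\mathcal E_{\mathbf z}(f_\rho)\big)+C\,\frac{k\log(2mn)+\log(1/t)}m .$$
Apply it with $k=O(1/\varepsilon)$. Truncation does not increase the empirical error, so (IV.2) gives $\mathcal E_{\mathbf z}(\pi_1f_{\mathbf z})\le\mathcal E_{\mathbf z}(h_\rho)+\varepsilon$.

The variables $2(f_\rho-h_\rho)(x_j)(y_j-f_\rho(x_j))$ are independent, centered and bounded by $4\alpha$. By Hoeffding's inequality, with probability at least $1-t$,
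$$\mathcal E_{\mathbf z}(h_\rho)-\mathcal E_{\mathbf z}(f_\rho)\le\alpha^2+4\alpha\sqrt{\frac{2\log(1/t)}m}\le2\alpha^2+\frac{8\log(1/t)}m .$$
Combining the three estimates proves Theorem IV.2.

For part 1 of the corollary, take $\varepsilon=\sqrt{\log m/m}$, $d=\varepsilon^{-1/4}$ and $t=1/30$. Then $K=\tilde O(\sqrt m)\le m$ for large $m$.

For part 2, the bound on $R^3P$ is immediate if $R^3P>\sqrt m/1000$. Otherwise $10^6KP^2R^5\le m^2\le n$, and Theorem III.1 gives
$$\frac c{R^3P\log(mn)}=O(m^{-1/2}\log^2m).$$
The bound on $P$ follows from $R\le P$. ∎

## References

[1] L. Xu, S. Lin, J. Zeng, X. Liu and Z. Xu, "Greedy criterion in orthogonal greedy learning," arXiv:1604.05993, 2016.

[2] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, 2008.

[3] V. N. Temlyakov, "Relaxation in greedy approximation," *Constr. Approx.*, vol. 28, 2008.

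[4] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," *COLT*, 2021.

[5] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[6] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[7] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[8] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," *SODA*, 2024.

[9] K. L. Clarkson, E. Hazan and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, 2012.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] T. Cai, Z. Ma and Y. Wu, "Optimal estimation and rank detection for sparse spiked covariance matrices," *Probab. Theory Related Fields*, vol. 161, 2015.

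[12] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, "Querying a matrix through matrix-vector products," *ICALP*, 2019.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[14] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Math. Program.*, vol. 60, 1993.

[15] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," *SODA*, 2014.

[16] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
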